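\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ex}{\mathrm{e}}

\begin{document}
\title{A Short Proof of the Stability Certificate for Human-on-the-Loop Control of Grid-Interactive Buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the main theorem of Mazarei Saadabadi et al.\ on buildings that follow a human-operated leader during demand response. The theorem assumes continuous-time dynamics, exact measurements, an admissible initial state, magnitude and rate limits on the leader power and the ambient temperature, a Hurwitz closed-loop matrix, prescribed observer gains, and two design inequalities. It guarantees finite-time estimation, inactive saturation, and explicit comfort and power bounds. The proof follows one scalar per building, the larger of two rate errors of its super-twisting observer. This is the unit-weight form of a max-type Lyapunov function due to Seeber. Two scalar inequalities show that it decreases at least linearly, and one completed square recovers the original observer constants. The observer analysis needs no change of coordinates and no matrix inequality. The theorem is obtained with its hypotheses and constants unchanged, together with a convergence-time bound at least one third smaller.
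\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{uildings} can support the power grid by lowering their demand for a few hours, provided that their occupants stay comfortable. On a campus, the size of this demand response (DR) is often chosen by a facility manager, who may revise it during the event. A useful guarantee must therefore hold for every admissible sequence of human decisions.

Mazarei Saadabadi, Wang, Ren, Martinez-Morales, and Nazaripouya \cite{source} obtained such a guarantee for a human-on-the-loop (HOTL) leader-follower scheme. Each follower estimates its consensus error with a super-twisting observer \cite{levant} and feeds the estimate to a saturated linear controller. Their Theorem~1 bounds the observer errors, ramp rates, comfort indices, and powers. Its proof combines an observer estimate, a convolution bound, and a continuation argument. The observer estimate is the difficult step. Following Moreno and Osorio \cite{moreno}, it passes to square-root coordinates and verifies a parameter-dependent matrix inequality for a specially chosen quadratic form.

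Other Lyapunov functions are available for this observer. Seeber and Horn \cite{seeberhorn} use a function with three branches and nested square roots, and Zapf, Moreno, and Horn \cite{zapf} certify functions found by sum-of-squares programming. Closest to the present work is Seeber's recursively defined maximum for differentiators of arbitrary order; see \cite[Sec.~4.3]{seeber} and the continuous-time work cited there. At first order, it is a weighted maximum of two rate errors, and the idea of using such a maximum is due to that work. These results concern an isolated differentiator. The theorem of \cite{source} needs specific peak and settling-time constants, because they determine the perturbation that each observer receives from its neighbors.

The contributions are the following:
\begin{enumerate}
\item A self-contained proof of \cite[Thm.~1]{source}, with the same hypotheses and constants. The \emph{unweighted} maximum is shown to decay by a two-case calculation and to deliver all three observer constants. The closed-loop argument then propagates one scalar envelope per building.
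\item Under the same hypotheses, a bound on the observer convergence time that is less than $0.66$ times the original one.
\end{enumerate}
The model, the constants, the deviation coordinates, and the three-step outline are those of \cite{source}. None of its lemmas is assumed, and no convergence theorem for sliding modes is invoked.

Sections~\ref{sec:model} and~\ref{sec:control} recall the system and the controller. Section~\ref{sec:stab} contains the proof, Section~\ref{sec:comp} compares it with earlier arguments, and Section~\ref{sec:concl} concludes.

\section{Problem Statement and System Modeling}\label{sec:model}
\subsection{Problem Statement}
Building $0$ is the leader, and the buildings in $[N]=\{1,\dots,N\}$ are the followers. The manager sets the leader's power, and the followers measure only relative comfort indices. The task is to bound the closed-loop signals uniformly over the manager's decisions and the weather. Throughout, $[z]_+=\max\{z,0\}$, and relations involving derivatives of absolutely continuous functions hold almost everywhere.

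\subsection{Basic Graph Theory}
For $i\in[N]$ and $0\le j\le N$, the weight $a_{ij}\ge0$ is positive when building $i$ receives information from building $j$, and $a_{ii}=0$. Put $c_i=\sum_{j=0}^Na_{ij}$. The pinned Laplacian is $H=\diag(c_1,\dots,c_N)-[a_{ij}]_{i,j\in[N]}$.

\subsection{System Model}
For $0\le i\le N$, the comfort index $\varepsilon_i$ and the power $P_i$ obey
\begin{equation}\label{eq:model}
\dot\varepsilon_i=\xi_i=a_i(\varepsilon_i-\varepsilon^\star)+b_i(P_i-P_i^\star)+\ell_i\vartheta,
\end{equation}
with constants $a_i<0$, $b_i\ne0$, and $\ell_i$. Stars mark equilibrium values, and $\vartheta$ is the deviation of the ambient temperature from its reference. With $u_i=\dot P_i$ and $x_i=\col(\varepsilon_i,\xi_i)$, differentiation gives
\begin{equation}\label{eq:ss}
\begin{gathered}
\dot x_i=A_ix_i+B_iu_i+\col(0,\ell_i)\,\dot\vartheta,\\
A_i=\begin{bmatrix}0&1\\0&a_i\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\b_i\end{bmatrix}.
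\end{gathered}
\end{equation}
Conversely, a solution of \eqref{eq:ss} that satisfies \eqref{eq:model} at $t=0$ satisfies it for all $t$.

\section{Control Framework}\label{sec:control}
\subsection{Admissible Inputs}
The leader deviation $p=P_0-P_0^\star$ and the ambient deviation $\vartheta$ are locally absolutely continuous, with
\begin{equation}\label{eq:inputs}
-\bar p\le p\le0,\quad|\dot p|\le s_0,\quad|\vartheta|\le\Theta,\quad|\dot\vartheta|\le W.
\end{equation}
The governor of \cite{source} produces such a $p$. It starts in $[-\bar p,0]$ and, during each period, moves $p$ linearly toward a request in that interval, at speed at most $s_0$ and without passing the request. Taking $s_0$ below the leader's ramp limit $\bar u_0$ makes $u_0=\dot p$ admissible.

\subsection{Consensus Protocol and Sliding-mode Observer}
Follower $i$ has the consensus error $\delta_i=\sum_{j=0}^Na_{ij}(x_i-x_j)$, whose first component is measured exactly. Let $\hat\delta_i$ be its estimate, and write $e_i^\delta=\delta_i-\hat\delta_i=\col(e_{i,1},e_{i,2})$. The observer and the protocol are
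\begin{equation}\label{eq:loop}
\begin{aligned}
\dot{\hat\delta}_{i,1}&=\hat\delta_{i,2}+\kappa_{i,1}|e_{i,1}|^{1/2}\sgn(e_{i,1}),\\
\dot{\hat\delta}_{i,2}&=a_i\hat\delta_{i,2}+c_ib_iu_i+\kappa_{i,2}\sgn(e_{i,1}),\\
u_i&=\sat_{\bar u_i}(\hat v_i),\qquad\hat v_i=-K_i\hat\delta_i.
\end{aligned}
\end{equation}
Here $K_i=[K_{i1}\ K_{i2}]$, the map $\sat_{\bar u_i}$ clips its argument to $[-\bar u_i,\bar u_i]$, and
\begin{equation}\label{eq:gains}
\kappa_{i,1}=6\sqrt{\Delta_i},\qquad\kappa_{i,2}=2\Delta_i,\qquad\Delta_i>0.
\end{equation}
Solutions are taken in Filippov's sense \cite{filippov}, so $\sgn(0)=[-1,1]$. The right-hand side grows at most linearly in the state, so every solution extends to $[0,\infty)$.

\section{Stability Analysis}\label{sec:stab}
The following is assumed throughout this section.
\begin{assumption}[Inputs and initial state]\label{ass}
The bounds \eqref{eq:inputs} hold, the initial states satisfy \eqref{eq:model}, and $|e_{i,k}(0)|\le E_k$ for $i\in[N]$ and $k=1,2$, where $E_1,E_2>0$.
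\end{assumption}

\subsection{Observer Error}
Subtracting \eqref{eq:loop} from the derivative of $\delta_i$ yields
\begin{equation}\label{eq:err}
\begin{aligned}
\dot e_{i,1}&=e_{i,2}-\kappa_{i,1}|e_{i,1}|^{1/2}\sgn(e_{i,1}),\\
\dot e_{i,2}&=-\kappa_{i,2}\sgn(e_{i,1})+\phi_i,
\end{aligned}
\end{equation}
where, with $\lambda_i=\sum_{j=0}^Na_{ij}(\ell_i-\ell_j)$,
\begin{equation}\label{eq:phi}
\phi_i=a_ie_{i,2}+\sum_{j=0}^Na_{ij}\big[(a_i-a_j)\xi_j-b_ju_j\big]+\lambda_i\dot\vartheta.
\end{equation}
The observer constants in the theorem of \cite{source} are
\begin{equation}\label{eq:const}
\begin{gathered}
S_i=22E_1+\frac{6\sqrt{E_1}E_2}{\sqrt{\Delta_i}}+\frac{E_2^2}{\Delta_i},\qquad T_i=2\sqrt{\frac{S_i}{\Delta_i}},\\
\bar e_{i,1}=\frac{S_i}{13},\qquad\bar e_{i,2}=\sqrt{\frac{22\Delta_iS_i}{13}}.
\end{gathered}
\end{equation}

The first equation of \eqref{eq:err} shows that $e_{i,1}$ is continuously differentiable. Define
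\[
V_i=\max\{|\dot e_{i,1}|,|e_{i,2}|\},\qquad\rho_i=E_2+\kappa_{i,1}\sqrt{E_1}.
\]
Then $V_i$ is continuous, vanishes only when $e_i^\delta=0$, and satisfies $V_i(0)\le\rho_i$. The aim is to prove the envelope
\begin{equation}\label{eq:env}
V_i(t)\le[\rho_i-\Delta_it]_+.
\end{equation}

\begin{lemma}[Linear decay]\label{lm:obs}
(a) If $|\phi_i|\le\Delta_i$ almost everywhere on $[t_0,t_1]$, then $V_i(t)\le[V_i(t_0)-\Delta_i(t-t_0)]_+$ on $[t_0,t_1]$.

(b) If \eqref{eq:env} holds on $[0,\tau]$, then on that interval $|e_{i,k}|\le\bar e_{i,k}$ for $k=1,2$, and $e_i^\delta(t)=0$ whenever $t\ge T_i$.
\end{lemma}

\begin{proof}
The index $i$ is dropped.

(a) Where $e_1>0$, \eqref{eq:err} gives $\dot e_1<e_2$ and $-3\Delta\le\dot e_2\le-\Delta$. Thus $V=\max\{e_2,-\dot e_1\}$, and both entries are locally absolutely continuous there. The first entry decreases at rate at least $\Delta$. When the second attains the maximum, $2\dot e_1\le\dot e_1-e_2=-\kappa_1\sqrt{e_1}$, so
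\[
\ddot e_1=\dot e_2-\frac{\kappa_1\dot e_1}{2\sqrt{e_1}}\ge-3\Delta+\frac{\kappa_1^2}{4}=6\Delta.
\]
Hence $\dot V\le-\Delta$ where $e_1>0$ and, by symmetry, where $e_1<0$. A zero of $e_1$ at which $V>0$ is isolated, because $|\dot e_1|=V$ there. The continuous function $V(t)+\Delta t$ is therefore nonincreasing on every interval on which $V>0$. In particular $V$ cannot leave zero, and (a) follows.

(b) The envelope gives $|e_2|\le\rho$, and $e^\delta(t)=0$ for $t\ge\rho/\Delta$. Also $|e_1|\le\rho^2/\kappa_1^2$, since this holds at $t=0$ and, by \eqref{eq:err}, $|e_1|$ decreases wherever it fails. Finally, expanding \eqref{eq:const} gives
\begin{equation}\label{eq:square}
13(\bar e_2^{\,2}-\rho^2)=\big(4\sqrt{\Delta E_1}-3E_2\big)^2.
\end{equation}
Thus $\rho\le\bar e_2$, and so $\rho^2/\kappa_1^2\le\frac{22}{36}\bar e_1$ and $\rho/\Delta\le\sqrt{11/26}\,T$.
\end{proof}

\subsection{Closed-Loop Deviation Dynamics}
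Set $\chi=\col(x_1-x_0,\dots,x_N-x_0,\xi_0)$ and $q_i=K_ie_i^\delta$. Let $u$, $\hat v$, and $q$ stack the follower signals, and let $A_d$, $B$, and $K$ be block diagonal with blocks $A_i$, $B_i$, and $K_i$, $i\in[N]$. Define
\[
\begin{aligned}
M&=\begin{bmatrix}A_d-BK(H\otimes I_2)&R_a\\0&a_0\end{bmatrix},\qquad B_q=\begin{bmatrix}B\\0\end{bmatrix},\\
R_a&=\col(0,a_1-a_0,\dots,0,a_N-a_0),\\
D_p&=\col(-B_0,\dots,-B_0,b_0),\\
D_\vartheta&=\col(0,\ell_1-\ell_0,\dots,0,\ell_N-\ell_0,\ell_0),\\
C_u&=\begin{bmatrix}-K(H\otimes I_2)&0\end{bmatrix}.
\end{aligned}
\]
The identity $\hat v=C_u\chi+q$ holds at all times. While $u=\hat v$, \eqref{eq:ss} gives $\dot\chi=M\chi+D_p\dot p+D_\vartheta\dot\vartheta+B_qq$. The vector $\psi=\chi-D_pp-D_\vartheta\vartheta$ then obeys
\begin{equation}\label{eq:psi}
\dot\psi=M\psi+MD_pp+MD_\vartheta\vartheta+B_qq.
\end{equation}
By \eqref{eq:model}, the last entry of $\psi$ is $\psi_0=a_0(\varepsilon_0-\varepsilon^\star)$. Its $i$th block has entries $\psi_{i,1}=\varepsilon_i-\varepsilon_0$ and $\psi_{i,2}=\xi_i-\ell_i\vartheta-\psi_0$. Solving for the physical variables with \eqref{eq:model} gives
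\begin{equation}\label{eq:rows}
\begin{gathered}
\varepsilon_0-\varepsilon^\star=\psi_0/a_0,\qquad\varepsilon_i-\varepsilon^\star=\psi_{i,1}+\psi_0/a_0,\\
P_i-P_i^\star=\big[\psi_{i,2}-a_i\psi_{i,1}+(1-a_i/a_0)\psi_0\big]/b_i.
\end{gathered}
\end{equation}
Each right-hand side has the form $g\psi$ for a constant row $g$.

\subsection{Componentwise Bounds}
Let $M$ be Hurwitz, and fix $\alpha>0$ such that $M+\alpha I$ is Hurwitz. For a row $g$, a column $v$, and $f(s)=g\ex^{Ms}v$, put
\[
\gamma_g(v)=\frac{\|\ex^{\alpha s}f\|_2}{\sqrt{2\alpha}},\qquad
\Gamma_g(v)=\sqrt{f(0)^2+2\|f\|_2\|\dot f\|_2},
\]
with norms taken on $[0,\infty)$. Applying Cauchy--Schwarz to $f=\ex^{-\alpha s}(\ex^{\alpha s}f)$ and to $(f^2)'=2f\dot f$ gives
\begin{equation}\label{eq:cs}
\|f\|_1\le\gamma_g(v),\qquad\|f\|_\infty\le\Gamma_g(v).
\end{equation}
With $B_{q,j}$ denoting column $j$ of $B_q$, set
\[
\begin{aligned}
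\gamma_{p,g}&=\gamma_g(MD_p),\qquad\gamma_{\vartheta,g}=\gamma_g(MD_\vartheta),\\
\sigma_g&=-gD_p,\qquad\bar q_j=|K_{j1}|\bar e_{j,1}+|K_{j2}|\bar e_{j,2},\\
\beta_g&=\Gamma_g(\psi(0))+\textstyle\sum_{j=1}^N\Gamma_g(B_{q,j})\bar q_jT_j,\\
Z_g&=\bar p(|gD_p|+\gamma_{p,g})+\Theta(|gD_\vartheta|+\gamma_{\vartheta,g})+\beta_g.
\end{aligned}
\]
These are exactly the constants of \cite{source}. That paper expresses the $L^2$ norms through Lyapunov equations: if $F$ is Hurwitz and $F^\top Y+YF=-g^\top g$, then $v^\top Yv=\|g\ex^{Fs}v\|_2^2$.

\begin{lemma}[Output bounds]\label{lm:out}
Let $\tau\ge0$. Suppose that $u=\hat v$ on $[0,\tau)$ and that \eqref{eq:env} holds on $[0,\tau]$ for all $i$. Then, on $[0,\tau]$, every row $g$ satisfies $|g\chi|\le Z_g$ and
\begin{equation}\label{eq:band}
\begin{aligned}
g\psi&\le\tfrac{\bar p}{2}(\gamma_{p,g}-\sigma_g)+\Theta\gamma_{\vartheta,g}+\beta_g,\\
g\psi&\ge-\tfrac{\bar p}{2}(\gamma_{p,g}+\sigma_g)-\Theta\gamma_{\vartheta,g}-\beta_g.
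\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Only the upper bounds need proof, since $g$ may be replaced by $-g$. Apply variation of constants to \eqref{eq:psi}. Lemma~\ref{lm:obs}(b) gives $\int_0^\tau|q_j|\le\bar q_jT_j$. By \eqref{eq:cs}, $\psi(0)$ and $q$ therefore contribute at most $\beta_g$ to $g\psi(t)$, and $\vartheta$ contributes at most $\Theta\gamma_{\vartheta,g}$. The kernel $k(s)=g\ex^{Ms}MD_p$ has integral $\sigma_g$, so $p\in[-\bar p,0]$ contributes
\[
\int_0^tk(s)p(t-s)\,ds\le\bar p\int_0^\infty\frac{|k|-k}{2}\le\frac{\bar p}{2}(\gamma_{p,g}-\sigma_g).
\]
This proves \eqref{eq:band}. Adding $gD_pp+gD_\vartheta\vartheta$, which is at most $\frac{\bar p}{2}(|\sigma_g|+\sigma_g)+\Theta|gD_\vartheta|$, gives $g\chi\le Z_g$.
\end{proof}

For $0\le j\le N$, let $X_j=Z_g$ for the row with $g\chi=\xi_j$. For $i\in[N]$, let $U_i=Z_g+\bar q_i$, where $g$ is row $i$ of $C_u$. With $U_0=s_0$, define
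\begin{equation}\label{eq:dobs}
d_i^{\mathrm{obs}}=\sum_{j=0}^Na_{ij}\big(|a_i-a_j|X_j+|b_j|U_j\big)+|\lambda_i|W.
\end{equation}

\subsection{Main Result}
The following is Theorem~1 of \cite{source}. That statement also lists a spanning tree rooted at the leader, which the proof does not need once $M$ is Hurwitz.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:ss} and \eqref{eq:loop} with exact measurements and the gains \eqref{eq:gains}. Suppose that Assumption~\ref{ass} holds, $M$ is Hurwitz, and
\begin{equation}\label{eq:cond}
\Delta_i>d_i^{\mathrm{obs}}+|a_i|\bar e_{i,2},\qquad U_i<\bar u_i,\qquad i\in[N].
\end{equation}
Then, along every Filippov solution and for all $t\ge0$ and $i\in[N]$:
\begin{enumerate}
\item $|e_{i,k}(t)|\le\bar e_{i,k}$ for $k=1,2$, and $e_i^\delta(t)=0$ if $t\ge T_i$;
\item $|\hat v_i(t)|\le U_i<\bar u_i$, so that no input saturates;
\item the comfort and power deviations in \eqref{eq:rows} obey \eqref{eq:band}, the leader power lies in $[P_0^\star-\bar p,P_0^\star]$, and $\chi$ is bounded.
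\end{enumerate}
\end{theorem}

\begin{proof}
Call $\tau\ge0$ \emph{good} if it satisfies the hypotheses of Lemma~\ref{lm:out}. Time $0$ is good, because $V_i(0)\le\rho_i$. If $\tau$ is good, then Lemmas~\ref{lm:obs}(b) and~\ref{lm:out}, with $\hat v=C_u\chi+q$ and \eqref{eq:inputs}, give items 1--3 on $[0,\tau]$. It remains to show that the good times are unbounded.

Suppose that their supremum $\tau$ is finite. It is good by continuity of the $V_i$, so at time $\tau$,
\[
|e_{i,2}|\le\bar e_{i,2},\qquad|\xi_j|\le X_j,\qquad|u_i|\le|\hat v_i|\le U_i
\]
for $i\in[N]$ and $0\le j\le N$. These signals are continuous, and the remaining signals in \eqref{eq:phi} satisfy $|u_0|\le U_0$ and $|\dot\vartheta|\le W$. Since \eqref{eq:cond} is strict, there is $h>0$ such that, on $[\tau,\tau+h]$ and for all $i$, $|\hat v_i|<\bar u_i$ everywhere and $|\phi_i|\le\Delta_i$ almost everywhere. Lemma~\ref{lm:obs}(a) extends \eqref{eq:env} to this interval. Hence $\tau+h$ is good, a contradiction.
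\end{proof}

The envelope is sharper than item~1.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, $|e_{i,2}(t)|\le[\rho_i-\Delta_it]_+$ and $|e_{i,1}(t)|\le\rho_i^2/\kappa_{i,1}^2$ for all $t\ge0$. Observer $i$ is exact from the time $\rho_i/\Delta_i<0.66\,T_i$ onward.
\end{corollary}

\begin{proof}
Every time is good, so \eqref{eq:env} holds on $[0,\infty)$. The stated bounds were derived from it in the proof of Lemma~\ref{lm:obs}(b), and $\sqrt{11/26}<0.66$.
\end{proof}

The campus example of \cite{source} has $E_1=10^{-6}$, $E_2=0.1$~h$^{-1}$, and $\Delta_i=30$~h$^{-2}$. For these values, $\rho_i<0.133$~h$^{-1}$ and $\rho_i/\Delta_i<16$~s, against the reported bounds of $0.154$~h$^{-1}$ and $28.4$~s. Applying Corollary~\ref{cor} to that example relies on the floating-point check of the hypotheses in \cite{source}, which is not repeated here.

\section{Comparison with Earlier Arguments}\label{sec:comp}
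\subsection{Comparison with the Original Proof}
The observer analysis of \cite{source} has five steps:
\begin{enumerate}
\item rewriting \eqref{eq:err} in square-root coordinates, as a parameter-dependent linear system with a singular time scale;
\item choosing a matrix $\Pi$ and computing the matrix $Q(\nu)$ that governs the derivative of its quadratic form;
\item verifying $Q(\nu)\succeq\Pi/10+\diag(5/2,0)$ for all $|\nu|\le1$;
\item removing the singular factor by the arithmetic-geometric mean inequality, and integrating a square-root differential inequality;
\item inverting $\Pi$ to bound the coordinates on an ellipse.
\end{enumerate}
In Lemma~\ref{lm:obs}, the inequalities $\dot e_2\le-\Delta$ and $\ddot e_1\ge6\Delta$ replace the first four steps, with no coefficient to be chosen. A sign check and the square \eqref{eq:square} replace the fifth.

The other savings are smaller. Lemma~\ref{lm:out} uses the familiar negative-part bound for a convolution, which avoids recentering $p$ and tracking a tail integral. The continuation is run on \eqref{eq:env}, which holds at $t=0$ by definition, so it needs no separate argument to start. The estimates \eqref{eq:cs} and the observation that zero crossings are isolated are as in \cite{source}.

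\subsection{Comparison with Other Lyapunov Functions}
Among the weighted maxima $\max\{w|\dot e_1|,|e_2|\}$ of the type used in \cite{seeber}, the weight $w=1$ is what keeps the proof short. If $w<1$, the maximum equals $-e_2$ when $e_2<0$ and $e_1>0$ is small, and there it increases. If $w>1$, a third branch $w\dot e_1$ must be treated. The initial value can then also reach $w\rho$, which by \eqref{eq:square} exceeds $\bar e_2$ when $4\sqrt{\Delta E_1}=3E_2$, so the level set no longer gives the required constant.

The argument does use the large first gain that the theorem prescribes in \eqref{eq:gains}. The more elaborate functions of \cite{seeberhorn,zapf} cover smaller gains, and \cite{seeber} covers noise, sampling, and higher orders. Theorem~\ref{thm:main} requires none of these extensions, and none is claimed here.

\section{Conclusion}\label{sec:concl}
The HOTL certificate of \cite{source} has been proved, with its original hypotheses and constants, from a linear envelope on the larger of two observer rate errors. The envelope bounds the linear part of the loop, and those bounds keep the perturbation small enough for the envelope to persist. It also shortens the certified estimation time. As in \cite{source}, the result is limited to continuous time and exact measurements.

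\end{document}
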